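# An Iterated Logarithm at the Phase Transition: Shattering, Infratype 2, and Weak Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the Rademacher averages of a linear class can grow when its fat-shattering dimension has the critical order $\varepsilon^{-2}$. If the dual ball of a Banach space, acting on the unit ball, satisfies $\mathrm{fat}_\varepsilon=O(\varepsilon^{-2})$, then its normalized averages are $O(\sqrt{\log\log n})$, and this order is attained. The previous bound was $O(\log n)$. It follows that the largest type 2 constant of an $n$-dimensional space with bounded infratype 2 constant is of order exactly $\sqrt{\log\log n}$. We also improve Pisier's bound on the Euclidean distance of $n$-dimensional subspaces of a weak Hilbert space from $\log n$ to $\log\log n$, and show that no smaller power of $\log\log n$ suffices.**

***Index Terms*—Fat-shattering dimension, Glivenko–Cantelli (GC) classes, infratype, Rademacher averages, weak Hilbert spaces.**

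## I. Introduction

The rate at which a class $F$ of functions on a set $\Omega$ satisfies the uniform law of large numbers is governed by its Rademacher averages
$$R_n(F)=\sup_{\omega_1,\dots,\omega_n\in\Omega}\frac1{\sqrt n}\,\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^n r_if(\omega_i)\Big|.$$
Mendelson [8] compared these averages with the fat-shattering dimension and found a phase transition. If $\mathrm{fat}_\varepsilon(F)$ is of order $\varepsilon^{-p}$, the averages are bounded for $p<2$ and grow polynomially for $p>2$. At $p=2$ he obtained the bound $O(\log^2n)$. The entropy estimates of [9] and [18] later reduced this to $O(\log n)$, which is optimal for arbitrary classes (Remark 5.3).

The geometric applications in [8] concern the *linear class* of a Banach space $X$, that is, the dual ball $B(X^*)$ viewed as a set of functions on the unit ball $B(X)$. Denote its parameters by $R_n(X)$ and $\mathrm{fat}_\varepsilon(X)$, and put
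$$\mathrm{sh}(X)=\sup_{\varepsilon>0}\varepsilon\sqrt{\mathrm{fat}_\varepsilon(X)}.$$
For linear classes the critical case is a classical question: how much worse can random signs be than the best signs?

The *infratype 2 constant* $I_2(X)$ is the least $I$ for which every finite family of vectors satisfies
$$\min_{\theta_i=\pm1}\Big\|\sum_i\theta_ix_i\Big\|\le I\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
The *type 2 constant* $T_2(X)$ is defined in the same way, with $(\mathbb E\|\sum g_ix_i\|^2)^{1/2}$ on the left, where the $g_i$ are independent standard Gaussians. We write $T_2^{(n)}(X)$ when only $n$ vectors are allowed. One has $\mathrm{sh}(X)\le I_2(X)$ and $R_n(X)\le CT_2^{(n)}(X)$.

Talagrand proved that infratype $p$ and type $p$ coincide for $p<2$ [20], and that they differ for $p=2$ [22]. Mendelson and Vershynin [10] bounded $T_2(X)/I_2(X)$ by a power of $\log\dim X$. Our goal is to find the true size of the gap. Throughout, $n\ge16$.

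*Theorem 1.1:* For every $K\ge1$ there is a constant $C(K)$ such that every Banach space with $\mathrm{sh}(X)\le K$ satisfies
$$T_2^{(n)}(X)\le C(K)\sqrt{\log\log n}.$$

*Theorem 1.2:* There is a separable Banach space $X$ of infratype 2 such that $R_n(X)\ge c\sqrt{\log\log n}$ for every $n$.

The type 2 constant of an $n$-dimensional space can be computed on $n$ vectors, up to an absolute factor [23]. Hence, for every sufficiently large fixed $K$,
$$\sup\{T_2(X):\dim X=n,\ I_2(X)\le K\}\asymp_K\sqrt{\log\log n}.$$

The same methods apply to Pisier's *weak Hilbert spaces* [16]. These are the spaces in which every finite-dimensional subspace contains a uniformly Euclidean, uniformly complemented subspace of proportional dimension. Let $\Delta_n(X)$ be the supremum of the Banach–Mazur distances to Euclidean space over the subspaces of $X$ of dimension at most $n$. Pisier showed that weak Hilbert spaces satisfy $\Delta_n(X)=O(\log n)$. For weak Hilbert lattices, $\Delta_n$ grows more slowly than every iterate of the logarithm [12]. The general case lies strictly between these two behaviors.

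*Theorem 1.3:*

1) Every weak Hilbert space satisfies $\Delta_n(X)=O(\log\log n)$.
2) For every $0<\alpha<1$ there is a weak Hilbert space $X$ such that $\Delta_n(X)\ge c_\alpha(\log\log n)^{1-\alpha}$ for every $n$. Moreover, both $X$ and $X^*$ have infratype 2.

Section III proves the upper bound. The usual arguments pay a constant each time a dimension $D$ is halved. We use the fact that in a linear class a balanced sum of points is, after scaling, again a point of the domain, so the hypothesis can be applied to it a second time. Two applications reduce $D$ to $D^{2/3}$ at constant cost. A third combines the resulting $\log\log n$ pieces at the cost of the square root of their number.

Section IV constructs the examples from Euclidean blocks whose dimensions are repeatedly squared. Section V proves Theorem 1.3 and determines the GC sample complexity at the critical exponent.

## II. Preliminaries

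All spaces are real. The letters $c,C$ denote positive absolute constants unless stated otherwise. The Euclidean norm is $|\cdot|$, its unit ball is $B_2$, and $\gamma$ is the standard Gaussian measure. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_{HS}$. Projections on Euclidean spaces are orthogonal, and their *corank* is the dimension of the kernel. We write $N(A,B)$ for the number of translates of $B$ needed to cover $A$.

Points $\omega_1,\dots,\omega_m$ are $\varepsilon$-shattered by $F$ if there are levels $t_i$ such that, for every choice of signs $\theta_i$, some $f\in F$ satisfies $\theta_i(f(\omega_i)-t_i)\ge\varepsilon$ for all $i$. The largest such $m$ is $\mathrm{fat}_\varepsilon(F)$. Points $x_i\in B(X)$ are $\varepsilon$-shattered by $B(X^*)$ exactly when $\|\sum a_ix_i\|\ge\varepsilon\sum|a_i|$ for all scalars $a_i$ [8, Theorems 4.11 and 4.12].

For $u:\ell_2^N\to X$, put $\ell(u)=(\mathbb E\|ug\|^2)^{1/2}$, where $g$ has law $\gamma$. Recall that $\ell(uS)\le\ell(u)\|S\|$. For $v:X\to\ell_2^n$, put
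$$\ell^*(v)=\sup\{\mathrm{tr}(vu):\ u:\ell_2^n\to X,\ \ell(u)\le1\}.$$
Composing $u$ with contractions shows that, for $u$ defined on any Euclidean space,
$$\|vu\|_1\le\ell^*(v)\,\ell(u).\tag{2.1}$$
In particular $\|v\|\le\ell^*(v)$. Given operators $u_1,\dots,u_M$ into $X$, we denote by $(u_1,\dots,u_M)$ the operator $(y_m)\mapsto\sum u_my_m$ on the orthogonal sum of their domains.

We require five known results. The first is due to Rudelson and Vershynin.

*Theorem 2.1 [18]:* If $\mathrm{fat}_t(F)\le(K/t)^2$ for all $t>0$, then for every empirical measure $\mu$ and every $t>0$, the class $F$ is covered by $\exp(CK^2/t^2)$ balls of radius $t$ in $L_2(\mu)$.

*Theorem 2.2 [1]:* If $T$ is a compact symmetric convex set in a Euclidean space, then $N(B_2,CT^\circ)\le N(T,B_2)^C$.

*Theorem 2.3 [15]:* If $X$ contains no 2-isomorphic copy of $\ell_1^m$, there is a constant $\kappa$, depending only on $m$, such that for every $N$ and every square-integrable $\Phi:\mathbb R^N\to X$,
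$$\Big\|\sum_{i=1}^Ng_i\,\mathbb E[g_i\Phi(g)]\Big\|_{L_2(X)}\le\kappa\|\Phi(g)\|_{L_2(X)}.$$

This is Pisier's $K$-convexity theorem. When $\mathrm{sh}(X)\le K$, it applies with any $m>4K^2$.

*Theorem 2.4 [21]:* If $\gamma(A)\ge e^{-h}$, then $g$ can be coupled with an $A$-valued random vector $Y$ so that $\mathbb E|g-Y|^2\le2h$.

*Theorem 2.5 [3]:* If $A$ is closed and convex, $\gamma(A)>1/2$, and $|v_m|\le1/5$ for every $m$, then $\sum\theta_mv_m\in A$ for some signs $\theta_m$.

## III. The Upper Bound

In this section $\mathrm{sh}(X)\le K$, the constant $\kappa\ge1$ is given by Theorem 2.3, and $L=CK\kappa$ for a sufficiently large $C$. We prove Theorem 1.1 with $C(K)=CL^3$.

### A. Removing a Few Directions

Passing from measure estimates to Gaussian averages by $K$-convexity goes back to Milman and Pisier [11]. We need a version in which the ambient dimension plays no role.

*Lemma 3.1:* If $\gamma\{y:\|uy\|\le r\}\ge e^{-h}$, then there is a projection $Q$ of corank at most $8h$ with $\ell(uQ)\le2\kappa r$.

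*Proof:* Take $Y$ from Theorem 2.4, and set $\Phi(g)=\mathbb E[Y\mid g]$ and $S=\mathbb E[\Phi(g)g^T]$. Since $\|u\Phi\|\le r$, Theorem 2.3 gives $\ell(uS)\le\kappa r$. By Bessel's inequality,
$$\|I-S\|_{HS}^2\le\mathbb E|g-\Phi(g)|^2\le2h.$$
Thus all but at most $8h$ singular values of $S$ are at least $1/2$. The projection $Q$ onto the corresponding left singular vectors has the form $SR$ with $\|R\|\le2$. □

*Lemma 3.2:*

1) If $u:\ell_2^d\to X$ satisfies $\|ue_i\|\le1$ for all $i$, then $\ell(uQ)\le L\sqrt d$ for some projection $Q$ of corank at most $d/16$.
2) If $u=(u_1,\dots,u_M)$ and $\ell(u_m)\le1$ for all $m$, then $\ell(uQ)\le L\sqrt M$ for some projection $Q$ of corank at most $8M$.

*Proof:* Let $u$ be as in 1), and set $T=u^*B(X^*)$. Theorem 2.1 gives $\log N(T,\rho B_2)\le CK^2d/\rho^2$. Take $\rho$ to be a large multiple of $K$. By Theorem 2.2, the ball $2\sqrt dB_2$ is covered by at most $e^{d/256}$ translates of
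$$A=\{y:\|uy\|\le CK\sqrt d\}.$$
No translate of a symmetric convex set has larger Gaussian measure than the set itself, so $\gamma(A)\ge\frac34e^{-d/256}$. For $d\ge80$, Lemma 3.1 proves 1). For smaller $d$, take $Q=I$.

Next we use the partial coloring argument, as in [4]. Some translate of $A$ contains at least $2^de^{-d/256}$ sign vectors, whereas a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$. Hence two sign vectors in that translate differ in at least $d/4$ coordinates. Half their difference lies in $A$ and assigns signs to those coordinates. Repeating this on the remaining coordinates and summing a geometric series gives
$$\min_\theta\Big\|\sum_{i=1}^d\theta_ix_i\Big\|\le CK\sqrt d\qquad\text{for all }x_1,\dots,x_d\in B(X).\tag{3.1}$$

For 2), let $G_m=u_mg^{(m)}$, with independent standard Gaussian vectors $g^{(m)}$. With probability at least $(3/4)^M$, all the $G_m$ have norm at most 2. On that event, (3.1) bounds one of the $2^M$ signed sums by $CK\sqrt M$. All the signed sums have the same law, so
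$$\Pr\Big\{\Big\|\sum_mG_m\Big\|\le CK\sqrt M\Big\}\ge(3/8)^M\ge e^{-M}.$$
Apply Lemma 3.1. □

### B. From $D$ Directions to $D^{2/3}$

Part 1) of Lemma 3.2 loses a fixed fraction of the directions. The main step is to average it over small samples, so that a direction lost in one sample is retained in others.

*Theorem 3.3:* Suppose that $\sum_{i=1}^n\|x_i\|^2=1$, and that $w:X\to\ell_2^D$ is an operator for which the vectors $z_i=wx_i$ satisfy $\sum z_iz_i^T=I$. Then there is an operator $u$ from a Euclidean space into $X$, with $\ell(u)\le2L^2$, such that
$$\Gamma_u:=(wu)(wu)^*$$
has at most $530D^{2/3}$ eigenvalues smaller than $1/4$.

*Proof:* We may assume that no $x_i$ vanishes. Let $d=\lceil D^{2/3}\rceil\le D$. Consider the finitely valued random operators $u:\ell_2^d\to X$ for which
$$\ell(u)\le2L\ \text{ always},\qquad\mathbb E\|\Gamma_u\|_{HS}^2\le4D^2/d.\tag{3.2}$$
These conditions are preserved under mixtures, so the means $\mathbb E\Gamma_u$ form a convex set $\mathcal M$.

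We claim that for every $W$ with $0\le W\le I$ and $\mathrm{tr}\,W=d$, some $\bar\Gamma\in\mathcal M$ satisfies $\mathrm{tr}(W\bar\Gamma)\ge d/2$. Draw $i_1,\dots,i_d$ independently with probabilities
$$p_i=\frac13\Big(\|x_i\|^2+\frac{|z_i|^2}D+\frac{\langle Wz_i,z_i\rangle}d\Big),$$
and define $u_0e_t=x_{i_t}/\sqrt{dp_{i_t}}$. These vectors have norm at most $\sqrt{3/d}$. By Lemma 3.2, for each sample there is a projection $Q$ of corank at most $d/16$ such that $u=u_0Q$ satisfies $\ell(u)\le2L$.

The matrix $\Gamma_{u_0}$ is an average of $d$ independent copies of $\zeta\zeta^T$, where $\zeta=z_{i_1}/\sqrt{p_{i_1}}$. We have $\mathbb E\zeta\zeta^T=I$, $|\zeta|^2\le3D$ and $\langle W\zeta,\zeta\rangle\le3d$. Therefore
$$\mathbb E\|\Gamma_{u_0}\|_{HS}^2\le D+\frac{3D^2}d,\qquad\mathbb E\|W^{1/2}\Gamma_{u_0}W^{1/2}\|_{HS}^2\le\mathrm{tr}\,W^2+3d\le4d.$$
Since $0\le\Gamma_u\le\Gamma_{u_0}$, condition (3.2) holds. Also, $\Gamma_{u_0}-\Gamma_u$ has rank at most $d/16$, so
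$$\mathbb E\,\mathrm{tr}\big(W(\Gamma_{u_0}-\Gamma_u)\big)\le\frac{\sqrt d}4\,\mathbb E\|W^{1/2}\Gamma_{u_0}W^{1/2}\|_{HS}\le\frac d2.$$
As $\mathbb E\,\mathrm{tr}(W\Gamma_{u_0})=d$, the claim follows.

The matrices $W$ form a compact convex set. By the minimax theorem, a single $\bar\Gamma\in\mathcal M$ satisfies $\mathrm{tr}(W\bar\Gamma)\ge3d/8$ for all of them. Thus $\bar\Gamma$ has fewer than $d$ eigenvalues below $3/8$.

We now use Maurey's empirical method. Let $u_1,\dots,u_d$ be independent copies of the random operator that gives $\bar\Gamma$, and set $u'=d^{-1/2}(u_1,\dots,u_d)$. Then $\Gamma_{u'}=d^{-1}\sum\Gamma_{u_m}$, and
$$\mathbb E\|\Gamma_{u'}-\bar\Gamma\|_{HS}^2\le4D^2/d^2\le4d.$$
Fix a realization for which the squared norm is at most $4d$. The difference has at most $256d$ eigenvalues below $-1/8$, so $\Gamma_{u'}$ has at most $257d$ eigenvalues below $1/4$.

Finally, part 2) of Lemma 3.2 gives a projection $Q'$ of corank at most $8d$ with $\ell(u'Q')\le2L^2$. Replacing $u'$ by $u'Q'$ changes $\Gamma_{u'}$ by a matrix of rank at most $8d$. At most $265d\le530D^{2/3}$ eigenvalues are then below $1/4$. □

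### C. Proof of Theorem 1.1

Let $\sum_{i=1}^n\|x_i\|^2=1$ and $ue_i=x_i$. By the Hahn–Banach theorem, there is $v:X\to\ell_2^n$ with $\ell^*(v)=1$ and $\mathrm{tr}(vu)=\ell(u)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $vu$, extended by zeros. It suffices to bound $\Sigma=\sum_m\sigma_m$. Note that $\sum\sigma_m^2=\sum|vx_i|^2\le1$.

Put $k=\lceil5\log\log n\rceil$ and $D_0=2\lceil C_1k\rceil$. Let $D_j$ be the largest even integer not exceeding $D_{j-1}^{4/3}$. If $C_1$ is a large absolute constant, then
$$D_j\ge D_{j-1}^{5/4}\ge2D_{j-1},\qquad D_k\ge n,\qquad530D_j^{2/3}+8k\le D_{j-1}/4.$$

For $1\le j\le k$, let $J_j=\{m:D_{j-1}<m\le D_j,\ \sigma_m>0\}$. Empty sets are ignored below. Let $P_j$ project onto the left singular vectors of $vu$ indexed by $J_j$, and let $\Lambda_j=\mathrm{diag}(\sigma_m)_{m\in J_j}$ act on its range. Theorem 3.3 applies to $w_j=\Lambda_j^{-1}P_jv$ and produces an operator $u_j$ with $\ell(u_j)\le2L^2$.

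Apply part 2) of Lemma 3.2 to $(u_1,\dots,u_k)$, obtaining a projection $Q$ of corank at most $8k$. Let $Q_j$ project the domain of $u_j$ onto its intersection with the range of $Q$. Each $Q_j$ has corank at most $8k$, and $\bigoplus Q_j\le Q$. Hence $u'=(u_1Q_1,\dots,u_kQ_k)$ satisfies $\ell(u')\le2L^3\sqrt k$.

The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks. By (2.1),
$$\sum_j\|\Lambda_jw_ju_jQ_j\|_1\le\|vu'\|_1\le2L^3\sqrt k.\tag{3.3}$$

The matrix $(w_ju_jQ_j)(w_ju_jQ_j)^*$ has at most $D_{j-1}/4$ eigenvalues below $1/4$. So there are a contraction $R_j$ and a projection $\Pi_j$ of corank at most $D_{j-1}/4$ such that $w_ju_jQ_jR_j=\Pi_j/2$. It follows that
$$2\|\Lambda_jw_ju_jQ_j\|_1\ge\mathrm{tr}(\Lambda_j\Pi_j)\ge\sum_{m\in J_j}\sigma_m-\frac{D_{j-1}}4\sigma_{D_{j-1}}.$$
The subtracted term is at most half the sum of $\sigma_m$ over $D_{j-1}/2<m\le D_{j-1}$, and these intervals are disjoint. Also $\sum_{m\le D_0}\sigma_m\le\sqrt{D_0}$. Summing over $j$ and using (3.3), we obtain
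$$\Sigma\le\sqrt{D_0}+4L^3\sqrt k+\Sigma/2.$$
Thus $\ell(u)\le\Sigma\le CL^3\sqrt{\log\log n}$. □

## IV. Spaces That Attain the Iterated Logarithm

The construction starts from a norm $\|\cdot\|_Z$ on the finitely supported sequences. We assume that the unit vectors $e_j$ have norm one and that restriction to any interval of indices is a contraction. The dual norm has the same properties. Put
$$\beta_k=\|e_{k+1}+\dots+e_{2k}\|_Z.$$
Any basic sequence whose norms are bounded above and away from zero gives such a $Z$ after an equivalent renorming. We use two examples.

**Case 1.** James [5] constructed a nonreflexive space of type 2. Every nonreflexive space contains a basic sequence that is bounded away from zero and has bounded partial sums [19], [14]. This gives a space $Z$ of type 2 with $\beta_k\le C$.

**Case 2.** For $0<\alpha<1$, the exponentials $e^{ijt}$ form a basic sequence in $L_2([-\pi,\pi],|t|^{1-\alpha}dt)$, by a theorem of Babenko [2]. This gives a space $Z$ isomorphic to a Hilbert space, with
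$$\beta_k^2\le C_\alpha\int_0^\pi\min(k^2,t^{-2})\,t^{1-\alpha}dt\le C_\alpha k^\alpha.$$

In the rest of this section, constants may depend on $Z$.

### A. The Construction

For $j\ge1$ set
$$s_j=2^{2^j},\qquad d_j=s_{j+6},\qquad N_j=s_{2j+8},\qquad E_j=\ell_2^{d_j}.$$
Thus $s_{j+1}=s_j^2$. Let $H$ be the algebraic orthogonal sum of the spaces $E_j$. For $z\in H$, we denote its component in $E_j$ by $z(j)$ and call $j$ a *level*.

*Lemma 4.1:* There are unit vectors $a_{ij},b_{ij}\in E_j$, $1\le i\le N_j$, with the following properties.

1) For each $j$, the inner product of any two of these $2N_j$ vectors is at most $s_j^{-16}$ in absolute value.
2) For each $k$, the vectors $x_i^k=\sum_{k<j\le2k}a_{ij}$ and $y_i^k=\sum_{k<j\le2k}b_{ij}$ satisfy
$$\sum_{i\le N_k}y_i^k(y_i^k)^T\le3\sum_{i\le N_k}x_i^k(x_i^k)^T.$$

*Proof:* Choose all coordinates at level $j$ independently and uniformly from $\{\pm d_j^{-1/2}\}$. By Hoeffding's inequality, 1) fails at level $j$ with probability at most $4N_j^2\exp(-s_j^{32}/2)$.

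For 2), multiply level $j$ by $\sqrt{d_j}$. The $x_i^k$ and $y_i^k$ become independent sign vectors in dimension at most $2d_{2k}$. For each of the two families, the empirical second moment matrix has expected squared Hilbert–Schmidt distance at most $4d_{2k}^2/N_k=4/s_{2k+7}$ from $I$. So both matrices lie between $I/2$ and $3I/2$, except with probability $32/s_{2k+7}$. The sum of all the failure probabilities is less than one. □

Put $a_{ij}=b_{ij}=0$ for $i>N_j$. If $|S|\le s_{j+4}=s_j^{16}$, the Gram matrix of $(a_{ij})_{i\in S}$ has norm at most 2. Hence
$$\Big|\sum_{i\in S}t_ia_{ij}\Big|^2\le2\sum_{i\in S}t_i^2,\qquad\sum_{i\in S}\langle h,a_{ij}\rangle^2\le2|h(j)|^2.\tag{4.1}$$
The same holds for the $b_{ij}$.

The next definition is in the spirit of the admissibility conditions for Tsirelson-type spaces, such as Johnson's weak Hilbert space [6].

*Definition 4.2:* A function $\lambda$ with values in $\mathbb N\cup\{\infty\}$ is *admissible* if $|\{i:\lambda(i)\le j\}|\le s_j$ for every $j$. A finite family $(z_m)$ in $H$ is admissible if the function assigning to $m$ the first nonzero level of $z_m$ is admissible.

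Observe that if $|\{i:\lambda(i)\le j\}|\le s_{j+r}$ for all $j$, then $\lambda+r$ is admissible.

For a finitely supported array $\xi=(\xi_{ij})$ with rows $\xi_i$, put $\|\xi\|=(\sum_i\|\xi_i\|_Z^2)^{1/2}$, and let $\|\cdot\|_*$ be the dual norm. Let $1_\lambda\xi$ retain only the entries with $j\ge\lambda(i)$. This operation is a contraction in both norms. Define
$$U=\mathrm{conv}\Big\{\sum_{i,j}\xi_{ij}a_{ij}:\ \|\xi\|\le1,\ \xi=1_\lambda\xi\text{ for some admissible }\lambda\Big\},$$
and define $V$ in the same way from the $b_{ij}$. Set
$$p(z)=\inf\{|h|+t:\ t\ge0,\ z\in h+tU\},\qquad q(z)=\sup_{v\in V}\langle z,v\rangle.$$
Let $p'$ and $q'$ be obtained by interchanging $U$ and $V$.

**In Case 1, $X$ is the completion of $H$ under $p$. In Case 2, it is the completion under $p+q$.**

Each column of an array in the definition of $U$ or $V$ has Euclidean norm at most one, and column $j$ has at most $s_j$ nonzero entries. So, for $u\in U$ and $v\in V$,
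$$|u(j)|,|v(j)|\le\sqrt2,\qquad|\langle u(j),v(j)\rangle|\le s_j^{-15}.\tag{4.2}$$
Restriction to an interval of levels maps $U$ and $V$ into themselves, and therefore does not increase $p$ or $q$. In both cases,
$$\frac1{\sqrt2}\max_j|z(j)|\le\|z\|_X\le3\sum_j|z(j)|.\tag{4.3}$$

### B. Type 2 on Admissible Families

*Lemma 4.3:* In both cases, every admissible family satisfies
$$\mathbb E\Big\|\sum_mg_mz_m\Big\|_X\le C\Big(\sum_m\|z_m\|_X^2\Big)^{1/2}.$$

*Proof:* Assume that $\sum\|z_m\|_X^2=1$ and that no $z_m$ vanishes. Let $l_m$ be the first nonzero level of $z_m$. Write $z_m=h_m+t_mu_m$, where $u_m\in U$ and $|h_m|+t_m\le2p(z_m)$. By restriction, we may assume that $h_m$ and $u_m$ vanish below level $l_m$.

*The estimate for $p$.* Clearly $\mathbb Ep(\sum g_mh_m)\le\mathbb E|\sum g_mh_m|\le2$. To bound $\mathbb Ep(\sum g_mt_mu_m)$, we may assume by convexity that
$$u_m=\sum_{i,j}\xi^m_{ij}a_{ij},\qquad\|\xi^m\|\le1,\qquad\xi^m=1_{\lambda_m}\xi^m,$$
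where $\lambda_m\ge l_m$ is admissible.

Let $\lambda=\min_m\lambda_m$. At most $s_j$ indices $m$ have $l_m\le j$, so $|\{i:\lambda(i)\le j\}|\le s_j^2=s_{j+1}$. Thus $\lambda+1$ is admissible. Since $Z$ has type 2, the array $\xi=\sum g_mt_m\xi^m$ satisfies $\mathbb E\|\xi\|^2\le C$.

The entries of $\xi$ with $j\ge\lambda(i)+1$ give a vector in $\|\xi\|U$. What remains has at most one entry in each row and at most $s_{j+1}$ entries in column $j$. By (4.1), it gives a vector of Euclidean norm at most $\sqrt2\|\xi\|$. Hence $\mathbb Ep(\sum g_mz_m)\le C$, which settles Case 1.

*The estimate for $q$ in Case 2.* By (4.2), $q(u_m)\le2s_{l_m}^{-15}$, and admissibility gives $\sum q(u_m)^2\le1$. Consequently
$$\mathbb Eq\Big(\sum g_mt_mu_m\Big)\le2,\qquad\sum_m\big(|h_m|^2+q(h_m)^2\big)\le C.$$
It remains to treat $h=\sum g_mh_m$. Write $\hat h=(\langle h,b_{ij}\rangle)_{i,j}$, so that
$$q(h)=\sup\{\|1_\nu\hat h\|_*:\nu\text{ admissible}\}.$$

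Now let $\lambda(i)$ be the first $j$ for which $|\langle h_m,b_{ij}\rangle|>s_j^{-2}|h_m|$ for some $m$, with $\lambda(i)=\infty$ if there is none. For fixed $m$ and $j$, (4.1) shows that at most $2s_j^4$ indices $i$ satisfy this inequality. At most $s_j$ of the $h_m$ are nonzero at level $j$. Therefore
$$|\{i:\lambda(i)\le j\}|\le\sum_{l\le j}2s_l^5\le s_{j+3},$$
and $\lambda+3$ is admissible. Split the entries of $\hat h$ into three parts.

1) *Entries with $j<\lambda(i)$.* In column $j$, all of them are bounded in absolute value by $s_j^{-2}\sum_{l_m\le j}|g_m||h_m|$, whose mean is at most $Cs_j^{-3/2}$. An admissible $\nu$ retains at most $s_j$ entries of that column. The expected contribution to $q(h)$ is at most $C\sum_js_j^{-1}$.

2) *Entries with $\lambda(i)\le j<\lambda(i)+3$.* There are at most three in each row and at most $s_{j+3}$ in column $j$. By (4.1), their $\|\cdot\|_*$ norm is at most $\sqrt6|h|$, which has bounded mean.

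3) *Entries with $j\ge\lambda(i)+3$.* Since $Z^*$ has type 2 and $\lambda$ does not depend on the $g_m$,
$$\mathbb E\|1_{\lambda+3}\hat h\|_*^2\le C\sum_m\|1_{\lambda+3}\hat h_m\|_*^2\le C\sum_mq(h_m)^2\le C.$$

Applying $1_\nu$ does not increase the norms in 2) and 3). Hence $\mathbb Eq(h)\le C$. □

### C. Choosing the Signs

A general family becomes admissible after its low levels are removed. Those levels have so few dimensions that a good choice of signs nearly cancels them.

*Theorem 4.4:* In both cases $X$ has infratype 2. In Case 2, so does $X^*$.

*Proof:* By density it suffices to consider vectors $z_m\in H$ with $\sum\|z_m\|_X^2=1$. Arrange them in order of decreasing norm, so that $\|z_m\|_X\le m^{-1/2}$. The first $s_9$ vectors contribute at most an absolute constant. For $l\ge10$, let $G_l$ be the set of indices with $s_{l-1}<m\le s_l$, and put $\omega_l^2=\sum_{m\in G_l}\|z_m\|_X^2$.

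For $m\in G_l$, write $z_m=z_m'+z_m''$, where $z_m'$ consists of the levels $j\le l-9$. These levels span a space $H_l$ of dimension at most $2s_{l-3}$. By (4.3),
$$|z_m'|\le\rho_l:=\sqrt{2l}\,s_{l-3}^{-2}.$$
The restrictions of the $z_m$, $m\in G_l$, to the levels $j\ge l$ form an admissible family. On each of the eight remaining levels of $z_m''$ the norm is uniformly Euclidean, by (4.3). Lemma 4.3 therefore gives $\mathbb E\|\sum_{G_l}g_mz_m''\|_X\le C\omega_l$.

By Markov's inequality, for a suitable $C$ the convex set
$$\Big\{(t,y)\in\mathbb R^{G_l}\oplus H_l:\ \Big\|\sum t_mz_m''\Big\|_X\le C\omega_l,\ |y|\le C\sqrt{s_{l-3}}\Big\}$$
has Gaussian measure greater than $1/2$. Apply Theorem 2.5 to the vectors $\frac18(e_m,z_m'/\rho_l)$. Using (4.3), we obtain signs for which
$$\Big\|\sum_{G_l}\theta_mz_m''\Big\|_X\le C\omega_l,\qquad\Big\|\sum_{G_l}\theta_mz_m'\Big\|_X\le Cl\,s_{l-3}^{-3/2}.$$

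The second bound is summable over $l$. The vector $w_l=\sum_{G_l}\theta_mz_m''$ vanishes below level $l-8$, so the family $(w_l)$ is admissible. Rademacher averages are dominated by Gaussian ones, so Lemma 4.3 gives signs $\eta_l$ with $\|\sum\eta_lw_l\|_X\le C$. The signs $\eta_l\theta_m$ show that $I_2(X)\le C$.

In Case 2, the same proof applies to the norm $p'+q'$. We check that it is equivalent to the dual norm on $H$. Restrict to finitely many initial levels. Up to absolute factors, the unit ball of $X$ is $(B_2+U)\cap V^\circ$, and its polar is $(B_2\cap U^\circ)+V$. By (4.2), $V\subset U^\circ$. Hence
$$\tfrac12\big((B_2+V)\cap U^\circ\big)\subset(B_2\cap U^\circ)+V\subset2\big((B_2+V)\cap U^\circ\big),$$
which is the required equivalence.

Finally, the truncations of a functional in $X^*$ converge to it weak$^*$ and have no larger norm. Given finitely many functionals, choose good signs for each truncation and pass to a subsequence on which the signs are constant. Weak$^*$ lower semicontinuity of the norm gives $I_2(X^*)\le C$. □

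### D. Random Signs

Fix $k$, and write $N=N_k$ and $x_i=x_i^k$. An array with a single nonzero row shows that $x_i\in\beta_kU$. By (4.2), $\|x_i\|_X\le2\beta_k$ in both cases.

*Lemma 4.5:* Let $k$ be sufficiently large and $n\ge N_k$. If $X_1,\dots,X_n$ are independent and uniform on $\{\pm x_i/(2\beta_k):i\le N_k\}\subset B(X)$, then
$$\mathbb E\Big\|\sum_{t=1}^nX_t\Big\|_X\ge\frac{c\sqrt{kn}}{\beta_k}.$$

*Proof:* First consider $z=\sum_{i\le N}r_ix_i$. Since $|x_i|^2=k$, we have $\mathbb E|z|\ge c\sqrt{kN}$.

For $k<j\le2k$, each $\langle z,a_{ij}\rangle$ is a Rademacher sum of variance at most $1+Ns_j^{-32}\le2Ns_j^{-32}$. Hence
$$\mathbb Eq'(z)\le\sum_{k<j\le2k}\sqrt{s_j}\;\mathbb E\max_{i\le N_j}|\langle z,a_{ij}\rangle|\le C\sqrt N\sum_js_j^{-15}\sqrt{\log N_j}\le C\sqrt N.$$
The definition of $p$ gives $|z|^2\le p(z)(|z|+q'(z))$, and so $p(z)\ge|z|-q'(z)$. Thus $\mathbb E\|z\|_X\ge c\sqrt{kN}$ for large $k$.

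Now $2\beta_k\sum X_t=\sum\tau_ix_i$, where $\tau_i$ is the signed number of occurrences of $x_i$. The vector $(\tau_i)$ has the same law as $(r_i|\tau_i|)$, with independent signs $r_i$. Since $\mathbb E\tau_i^2=n/N$ and $\mathbb E\tau_i^4\le4(n/N)^2$, the common value of $\mathbb E|\tau_i|$ is at least $c\sqrt{n/N}$. Jensen's inequality gives
$$\mathbb E\Big\|\sum\tau_ix_i\Big\|_X\ge c\sqrt{n/N}\;\mathbb E\|z\|_X\ge c\sqrt{kn}.\qquad\square$$

*Proof of Theorem 1.2:* Take the space of Case 1. It has infratype 2 by Theorem 4.4, and $\beta_k\le C$. For large $n$, the largest $k$ with $N_k\le n$ satisfies $k\ge c\log\log n$. The $X_t$ are symmetric, so Lemma 4.5 gives $R_n(X)\ge c\sqrt{\log\log n}$. For bounded $n$, use $R_n(X)\ge c$. □

## V. Weak Hilbert Spaces and Complexity Estimates

### A. Distance to Euclidean Space

For $v:X\to\ell_2^n$, the approximation number $a_k(v)$ is the minimum of $\|Pv\|$ over projections $P$ of corank less than $k$. The space $X$ has *weak type 2* if there is a constant $w$ such that $\sqrt k\,a_k(v)\le w\,\ell^*(v)$ for all $k$ and $v$. A space is weak Hilbert if and only if both it and its dual have weak type 2 [16], [17].

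The next lemma is close to Pajor's volumetric characterization of weak type 2 [13]. We include a proof for completeness.

*Lemma 5.1:* $X$ has weak type 2 if and only if $\mathrm{sh}(X)<\infty$.

*Proof:* Suppose that $X$ has weak type 2 and that $x_1,\dots,x_m$ are $\varepsilon$-shattered. On their span define $v_0x_i=e_i$. If $ue_j=\sum_iu_{ij}x_i$, then
$$\ell(u)\ge\varepsilon\sum_i\mathbb E\Big|\sum_ju_{ij}g_j\Big|\ge c\varepsilon\,\mathrm{tr}(v_0u).$$
By the Hahn–Banach theorem, $v_0$ extends to an operator $v$ on $X$ with $\ell^*(v)\le C/\varepsilon$. If $P$ has corank less than $m/2$, then $\|Pv\|^2\ge m^{-1}\sum|Pe_i|^2\ge1/2$. Taking $k=\lceil m/2\rceil$ gives $\varepsilon\sqrt m\le Cw$.

Conversely, suppose that $\mathrm{sh}(X)\le K$ and $\ell^*(v)=1$. Let $k$ maximize $\sqrt k\,a_k(v)$, and put $t=a_k(v)$ and $m=\lceil k/2\rceil$. Choose $P$ of corank less than $m$ with $\|Pv\|\le\sqrt2t$. Since $2m-2<k$, we can choose $x_1,\dots,x_m\in B(X)$ successively so that each $Pvx_i$ is at distance at least $t/2$ from the span of its predecessors.

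Let $ue_i=x_i$. The singular values of $Pvu$ have product at least $(t/2)^m$, and the sum of their squares is at most $2mt^2$. By the arithmetic–geometric mean inequality applied to the largest $\lfloor m/2\rfloor$ of them, at least $m/2$ singular values exceed $ct$. With $Q$ from part 1) of Lemma 3.2, inequality (2.1) gives
$$cmt\le\|PvuQ\|_1\le L\sqrt m.$$
Hence $\sqrt k\,t\le CL$. □

In particular, Theorem 1.1 holds for every space of weak type 2, and Theorem 1.2 shows that it is sharp in that class.

*Proof of Theorem 1.3:* Kwapień's theorem [7] bounds the Euclidean distance of a space by the product of its Gaussian type 2 and cotype 2 constants. In dimension at most $n$, both constants can be computed on $n$ vectors, up to an absolute factor [23]. By duality, the cotype 2 constant of $X$ on $n$ vectors is at most $T_2^{(n)}(X^*)$. Thus
$$\Delta_n(X)\le C\,T_2^{(n)}(X)\,T_2^{(n)}(X^*),$$
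and 1) follows from Lemma 5.1 and Theorem 1.1.

For 2), take the space of Case 2. By Theorem 4.4, both $X$ and $X^*$ have infratype 2, so $X$ is weak Hilbert by Lemma 5.1. Let $E=E_{k+1}\oplus\dots\oplus E_{2k}$, whose dimension is at most $N_k$. We know that $\|x_i^k\|_X\le2\beta_k$. Since $y_i^k\in\beta_kV$,
$$\|y_i^k\|_X\ge q(y_i^k)\ge|y_i^k|^2/\beta_k=k/\beta_k.$$

Suppose that a Hilbert norm on $E$ satisfies $\|\cdot\|_0\le\|\cdot\|_X\le\Delta\|\cdot\|_0$. Part 2) of Lemma 4.1 implies $\sum_i\|y_i^k\|_0^2\le3\sum_i\|x_i^k\|_0^2$. Therefore
$$\Delta\ge\frac k{4\beta_k^2}\ge c_\alpha k^{1-\alpha}.$$
For large $n$, choose the largest $k$ with $N_k\le n$. For bounded $n$, use $\Delta_n\ge1$. □

### B. Sample Complexity at the Critical Exponent

For a separable space $X$, let $S_X(\varepsilon,\delta)$ be the GC sample complexity of its linear class. This is the least $n_0$ such that, for every $n\ge n_0$ and every probability measure on $B(X)$, an independent sample satisfies
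$$\Pr\Big\{\Big\|\frac1n\sum_{t=1}^nX_t-\mathbb EX_1\Big\|\ge\varepsilon\Big\}\le\delta.$$

*Corollary 5.2:* If $\mathrm{sh}(X)\le K$, then for $0<\varepsilon,\delta<c$,
$$S_X(\varepsilon,\delta)\le\frac{C(K)}{\varepsilon^2}\Big(\log\log\frac1\varepsilon+\log\frac1\delta\Big).$$
For the space of Theorem 1.2, the reverse inequality holds up to a constant.

*Proof:* By symmetrization and Theorem 1.1, the mean deviation is at most $C(K)\sqrt{(\log\log n)/n}$. The bounded differences inequality gives the upper bound.

For the lower bound, use the measure of Lemma 4.5 in Case 1. The deviation has mean at least $c\sqrt{(\log\log n)/n}$ and variance at most $C/n$. For large $n$ it exceeds half its mean with probability greater than $1/2$, which gives the first term. The second term is already necessary for the uniform measure on two opposite unit vectors. □

The corresponding factor is $\log^4(1/\varepsilon)$ in [8], and $\log^2(1/\varepsilon)$ when one uses [18].

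*Remark 5.3:* The hypothesis must hold on the whole unit ball; convexity of the class alone is not enough. Consider the functions from $[0,1]$ to $[-1,1]$ with $|f(x)-f(y)|\le|x-y|^{1/2}$. Points that are $\varepsilon$-shattered are $4\varepsilon^2$-separated, so $\mathrm{fat}_\varepsilon=O(\varepsilon^{-2})$. This class contains all signed sums of the dyadic tent functions of width $2^{-j}$ and height $c2^{-j/2}$. On $n$ equally spaced points, each scale with $2^j\le n/8$ contributes a constant to the normalized Rademacher average. Hence $R_n\ge c\log n$.

## VI. Conclusion

At the critical exponent, the worst growth of the Rademacher averages is $\log n$ for arbitrary classes and $\sqrt{\log\log n}$ for linear classes. The latter is also the exact order of the gap between random and optimal signs in spaces of infratype 2.

Two quantitative questions remain. Our constant is $C(K\kappa)^3$, where $\kappa$ is the $K$-convexity constant. We have not found the best dependence on $K$, and the earlier logarithmic bounds may be better when $K$ grows with $n$. For weak Hilbert spaces, we have shown that the optimal exponent of $\log\log n$ is one, but not whether a single space attains that exponent.
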